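# SHARP LARGE DEVIATIONS FOR THE KERNEL DENSITY ESTIMATOR OVER THE WHOLE RIGHT TAIL

Claude

*Autonomous unpublished manuscript*

**Abstract:** Joutard obtained a Bahadur–Rao formula for the kernel density estimator at a fixed level, when $nh_n^2$ converges and the kernel satisfies a Cramér-type condition. We make the formula uniform in the level, in any dimension $d$ and for bandwidths with $h_n\to0$ and $nh_n^d\to\infty$. The density need only be bounded, and bounded away from zero near the point. For bounded nonnegative kernels with polynomial decay, we find the necessary and sufficient condition for the formula to hold, for all these bandwidths, from the mean up to a fixed fraction of the largest possible value of the estimator. This Diophantine condition holds for Hölder kernels and is strictly stronger than the non-lattice condition. Under a doubling assumption at the maximum of the kernel, we also characterize validity on the whole right tail. For the Gaussian, Epanechnikov and Cauchy kernels, among others, expansions of every order hold uniformly on that tail.

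**Key words:** kernel density estimator, sharp large deviations, uniform saddlepoint approximation, Diophantine condition, Edgeworth expansion.

**Résumé :** Nous rendons uniforme en le niveau la formule de grandes déviations précises de Joutard pour l'estimateur à noyau d'une densité bornée et localement minorée. Parmi les noyaux positifs bornés à décroissance polynomiale, nous caractérisons ceux pour lesquels elle vaut, pour toute fenêtre admissible, jusqu'à une fraction fixée de la valeur maximale de l'estimateur. Sous une hypothèse de doublement, nous caractérisons sa validité sur toute la queue droite. Sous des hypothèses plus fortes, nous obtenons des développements uniformes à tout ordre.

**Mots-clés :** estimateur à noyau, grandes déviations précises, point-selle, condition diophantienne, développement d'Edgeworth.

## 1 Introduction

For the mean $\bar Y_n$ of $n$ i.i.d. centred variables, Cramér's theorem gives the exponential rate $\mathcal I(c)$ at which $\mathbb P(\bar Y_n>c)$ decreases. For a non-lattice law with finite Laplace transform, Bahadur and Rao [2] found an equivalent of the probability itself:

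$$\mathbb P(\bar Y_n>c)\sim\frac{e^{-n\mathcal I(c)}}{\tau_c\sigma_c\sqrt{2\pi n}},\qquad 0<c<\operatorname{ess\,sup}Y_1. \tag{1}$$

Here $\tau_c$ is the parameter of the exponential change of probability that moves the mean to $c$, and $\sigma_c^2$ is the variance after this change.

We study the analogue of (1) in density estimation. Let $X_1,\dots,X_n$ be i.i.d. with density $f$ on $\mathbb R^d$. Fix a point $x$, a kernel $K$ and a bandwidth $h=h_n$, and write

$$\hat f_n(x)=\frac{S}{nh^d},\qquad S=\sum_{j=1}^n\xi_j,\qquad \xi_j=K\Big(\frac{x-X_j}{h}\Big).$$

Put $\xi=\xi_1$, $Z(t)=\mathbb Ee^{t\xi}$ and $L(t)=n\log Z(t)$. With $t\ge0$ we associate

$$b=L'(t),\qquad \sigma^2=L''(t),\qquad \lambda=t\sigma,\qquad L^*=tb-L(t), \tag{2}$$

and we call $t$ the saddle point of the level $y=b/(nh^d)$. The classical approximation of $\mathbb P(\hat f_n(x)>y)=\mathbb P(S>b)$ is

$$\mathcal A_0=e^{-L^*}e^{\lambda^2/2}(1-\Phi(\lambda)),$$

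where $\Phi$ is the standard normal distribution function. As $\lambda\to\infty$ it is equivalent to $e^{-L^*}/(\lambda\sqrt{2\pi})$, which has the form (1).

**Definition 1.1.** *Let $\mathcal Y$ be a set of levels, which may depend on $n$. The sharp formula holds on $\mathcal Y$ if*

$$\sup_{y\in\mathcal Y}\Big|\frac{\mathbb P(\hat f_n(x)>y)}{\mathcal A_0}-1\Big|\longrightarrow0 .$$

Logarithmic asymptotics for $\hat f_n(x)$ are due to Louani [13]. Joutard [9, Theorem 3.1] proved the sharp formula at a fixed level for $d=1$, $f\in C^1$ and $nh^2\to c<\infty$. His proof uses Hall's Edgeworth expansion [7], and so a version of Cramér's condition. His assumptions exclude the bandwidth $n^{-1/5}$ and the Cauchy kernel. He later treated general sequences of random variables [10], and obtained a full expansion that he applied to $\hat f_n(x)$ [11]. To our knowledge these results, like the general theorem of Chaganty and Sethuraman [4], concern bounded saddle points. Niu, Ray Choudhury and Katsevich [14] need no smoothness assumption on the summands, but their saddle point tends to zero.

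Unbounded saddle points have been studied for a fixed law. Jensen [8] treats means and compound Poisson sums, in particular for several classes of regular densities. Arratia, Kochman and Zabell [1] treat infinitely divisible laws with a regular Lévy density on $[0,1]$.

In our problem the law of $\xi$ degenerates as $n\to\infty$. If $M=\operatorname{ess\,sup}K$, the estimator takes values up to $Mh^{-d}$, so fixed levels form a vanishing part of its range. Suppose that $f$ is bounded, and bounded away from zero near $x$, that $K$ is integrable, bounded and polynomially decaying with $M>0$, and that $h\to0$ and $nh^d\to\infty$. Our main results are the following.

1. For $K\ge0$ and $0<\eta<1$, the sharp formula holds from the mean up to $(1-\eta)Mh^{-d}$, for every such bandwidth, if and only if
$$\liminf_{s\to\infty}\int(1-\cos sK(z))\,e^{\delta sK(z)}\,dz>0\quad\text{for every }\delta>0 .$$
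2. If the volume $V(r)$ of $\{K\ge M-r\}$ is doubling at $0$, the sharp formula holds on the whole right tail if and only if $\liminf_{r\to0}V(\Theta r)/V(r)>1$ for some $\Theta>1$.
3. If $V$ is the integral of a function of exact order $r^{\gamma-1}$ near $0$, as for the usual continuous kernels, expansions of every order hold uniformly on the whole right tail.

For bounded saddle points, where $K$ may be unbounded, the exact condition is that $K$ be non-lattice. Its sufficiency is in the line of [4], and we include it because the other ranges need it. On that range we also characterize the kernels that admit expansions of every order for all admissible densities and bandwidths.

Section 2 contains the Fourier tools. Section 3 gives the main theorem, followed by explicit formulas at a fixed level and by the extreme left tail for a class of compactly supported kernels. Section 4 deals with higher orders.

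## 2 Sharp large deviations for triangular arrays

### 2.1 Notations and assumptions

In this section $\xi$ is any nondegenerate random variable whose law depends on $n$, and $S$ is the sum of $n$ independent copies. The parameter $t=t_n\ge0$ is interior to the domain of $Z$. We keep the notations (2). Constants $c,C>0$ may change from line to line but do not depend on $n$, and limits may be taken along a subsequence.

Define $d\mathbb P_t=e^{tS-L(t)}d\mathbb P$ and

$$U=\frac{S-b}{\sigma},\qquad v(s)=\mathbb E_te^{is\xi},\qquad \chi(s)=\mathbb E_te^{isU},$$

so that $|\chi(s)|=|v(s/\sigma)|^n$. With $\rho_k=L^{(k)}(t)/\sigma^k$, define polynomials $Q_j$ by the formal identity

$$\exp\Big(\sum_{k\ge3}\frac{\rho_k}{k!}u^kw^{k-2}\Big)=\sum_{j\ge0}Q_j(u)w^j .$$

Let $\tilde Q_j$ be obtained from $Q_j$ by replacing each $u^k$ by the Hermite polynomial $(-1)^k\phi^{(k)}(u)/\phi(u)$, where $\phi=\Phi'$. The approximation of order $m$ is

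$$\mathcal A_m=e^{-L^*}\int_0^\infty e^{-\lambda u}\sum_{j=0}^m\tilde Q_j(u)\,\phi(u)\,du. \tag{3}$$

Given a sequence $R=R_n\to\infty$, consider the following assumptions.

**(A.1)** For each $k\ge3$, $\ n\mathbb E_t|\xi-\mathbb E_t\xi|^k=O(\sigma^kR^{1-k/2})$.

**(A.2)** For all $\alpha,A>0$, $\ \int_{\alpha\sqrt R\le|s|\le A\lambda}|\chi(s)|\,ds\to0$.

**(A.3)** $\lambda=O(R^2)$ and, for all $\alpha,A>0$, $\ \sup_{\alpha\sqrt R\le|s|\le R^A}|\chi(s)|=O(R^{-A})$.

### 2.2 Result and proof

The next result rests on classical methods [4, 15, 16]. We prove it because we need it without any lower bound on the growth of $R$.

**Theorem 2.1.** *Assume (A.1). Under (A.2), $\mathbb P(S>b)\sim\mathcal A_0$. Under (A.3), $\mathbb P(S>b)=\mathcal A_m(1+O(R^{-(m+1)/2}))$ for every $m\ge0$.*

*Proof.* We have $\mathbb P(S>b)=e^{-L^*}\mathbb E_t[e^{-\lambda U};U>0]$ and $e^{L^*}\mathcal A_0\asymp(1+\lambda)^{-1}$. By (A.1), $\rho_k=O(R^{1-k/2})$. Hence the $j$th term of the integral in (3) is $O(R^{-j/2}(1+\lambda)^{-1})$.

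Let $Y=(\xi-\mathbb E_t\xi)/\sigma$. Since $n\mathbb E_t|Y|^3\ge n^{-1/2}$, we have $R=O(n)$. For $c$ small and $|s|\le c\sqrt R$, it follows that $|\mathbb E_te^{isY}-1|\le s^2/(2n)\le1/2$. On this interval the $k$th derivative of $\log\mathbb E_te^{isY}$ is bounded by $C_k\mathbb E_t|Y|^k$, by the chain rule and Hölder's inequality. Taylor's formula gives

$$\log\chi(s)+\frac{s^2}2=\sum_{k=3}^{m+2}\frac{\rho_k}{k!}(is)^k+O(R^{-(m+1)/2}|s|^{m+3}).$$

After decreasing $c$, the modulus of the left side is at most $CR^{-1/2}|s|^3\le s^2/4$. Expanding its exponential to order $m$, we obtain

$$\Big|\chi(s)-e^{-s^2/2}\sum_{j=0}^mQ_j(is)\Big|\le CR^{-(m+1)/2}|s|e^{-s^2/8},\qquad|s|\le c\sqrt R. \tag{4}$$

Assume (A.2). By (4), $U$ is asymptotically standard normal, which settles subsequences on which $\lambda$ is bounded. Suppose $\lambda\to\infty$, and let $g(u)=e^{-u}1_{u>0}$. For every $\delta>0$ there are continuous integrable functions $g_-\le g\le g_+$, with compactly supported Fourier transforms, such that $\int(g_+-g_-)\le\delta$ [5]. By Fourier inversion, (4) and (A.2),

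$$\lambda\,\mathbb E_tg_\pm(\lambda U)=\frac1{2\pi}\int\hat g_\pm(s/\lambda)\chi(s)\,ds\longrightarrow\frac1{\sqrt{2\pi}}\int g_\pm .$$

Letting $\delta\to0$ proves the first claim.

Assume (A.3). Let $F$ be the distribution function of $U$ under $\mathbb P_t$, and let $F_m(u)=\int_{-\infty}^u\phi\sum_{j\le m}\tilde Q_j$. Esseen's inequality [15, Chapter V] states that

$$\sup|F-F_m|\le C\int_{-T}^T\Big|\chi(s)-e^{-s^2/2}\sum_{j\le m}Q_j(is)\Big|\frac{ds}{|s|}+\frac{C\sup|F_m'|}T .$$

With $T=R^{(m+3)/2}$, (4) and (A.3) give $\sup|F-F_m|=O(R^{-(m+1)/2})$ for every $m$. We use this with $m+4$ in place of $m$ and integrate by parts:

$$e^{L^*}|\mathbb P(S>b)-\mathcal A_{m+4}|\le2\sup|F-F_{m+4}|=O\big(R^{-(m+1)/2}(1+\lambda)^{-1}\big).$$

The terms $j=m+1,\dots,m+4$ of the integral in (3) satisfy the same bound. $\square$

## 3 Sharp large deviations for the kernel density estimator

### 3.1 Notations and assumptions

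We allow $f$ to vanish at $x$ to some order $\beta\ge0$. The main case is $\beta=0$, and $\beta=2$ is the setting of [9, Theorem 3.2]. Put

$$\mu(dz)=|z|^\beta dz,\qquad\varepsilon=h^{d+\beta},\qquad N=n\varepsilon .$$

The kernel may change sign and need not integrate to one.

**(B.1)** $K$ is not zero a.e., and $\int|K|e^{tK}d\mu<\infty$ for $t$ in a neighbourhood of $0$. We let $a\in(0,\infty]$ be the supremum of the $t$ for which the integral is finite.

**(B.2)** For some $c_0,C_0,r_0>0$, we have $f(x+u)\le C_0|u|^\beta$ for all $u$, and $f(x+u)\ge c_0|u|^\beta$ for $|u|\le r_0$.

**(B.3)** $h\to0$ and $N\to\infty$.

We call $K$ *lattice* if $K\in\delta\mathbb Z$ a.e. for some $\delta>0$. Fix $t_1\in(0,a)$, and let $\mathcal Y_1$ be the set of levels whose saddle point lies in $[0,t_1]$.

#### 3.1.1 Assumptions for unbounded levels

**(B.4)** $|K(z)|\le C(1+|z|)^{-\kappa}$ for some $\kappa>0$, and $M=\operatorname{ess\,sup}K>0$.

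Under (B.1)–(B.4) we have $a=\infty$, and $\operatorname{ess\,sup}\xi=M$ for large $n$. Fix $\eta\in(0,1)$ and set

$$\mathcal Y_2=[\mathbb E\hat f_n(x),\,(1-\eta)Mh^{-d}],\qquad\mathcal Y_3=[\mathbb E\hat f_n(x),\,Mh^{-d}).$$

The map $t\mapsto y$ is a bijection from $[0,\infty)$ onto $\mathcal Y_3$. Beyond $\mathcal Y_3$ the tail probability is zero. Define

$$G_t(s)=\int_{K>0}(1-\cos sK)\,e^{tK}d\mu,\qquad\Sigma_t^2=\int_{K>0}K^2e^{tK}d\mu .$$

**(B.5)** $\liminf_{s\to\infty}G_{\delta s}(s)>0$ for every $\delta>0$.

**Remark 3.1.** (i) If $G_0(s)=0$ for some $s>0$, then $G_t(js)=0$ for all $t$ and all integers $j$. So (B.5) implies that $G_0>0$ on $(0,\infty)$, and in particular that $K$ is non-lattice.

(ii) Every Hölder continuous kernel satisfying (B.1) and (B.4) satisfies (B.5). Indeed, for large $s$ there is a point where $K\ge M/2$ and $\cos sK=-1$. On a ball of radius $s^{-C}$ around it, $K\ge M/4$ and $\cos sK\le0$. Thus $G_{\delta s}(s)\ge cs^{-C}e^{\delta sM/4}$.

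(iii) Let $K$ be a compactly supported step kernel whose two nonzero values are positive, with irrational ratio $\theta$. It is non-lattice. After scaling, the values are $1$ and $\theta$. Writing $\|\cdot\|$ for the distance to $\mathbb Z$, we have $G_t(2\pi u)\asymp e^t\|u\|^2+e^{t\theta}\|\theta u\|^2$. Moreover $\|q\theta\|\le\theta\|u\|+\|\theta u\|$ if $q$ is the integer nearest to $u$. Hence (B.5) holds if and only if $\log(1/\|q\theta\|)=o(q)$ as $q\to\infty$. This fails for some Liouville numbers.

#### 3.1.2 Assumptions at the maximum of the kernel

For $0<r<M$ let $V(r)=\mu\{K\ge M-r\}$, which is positive and finite.

**(B.6)** $\limsup_{r\to0}V(2r)/V(r)<\infty$.

**(B.7)** $\liminf_{r\to0}V(\Theta r)/V(r)>1$ for some $\Theta>1$.

Both hold if $V(r)\asymp r^\gamma$ with $\gamma>0$, which requires no differentiability. A kernel with a flat top satisfies (B.6) but not (B.7). Lifshits [12] used such a pair of conditions for small deviations of positive random series.

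### 3.2 Main Theorem

**Theorem 3.1.** *Assume (B.1) and (B.2).*

*(i) Under (B.3), the sharp formula holds on $\mathcal Y_1$ if and only if $K$ is non-lattice.*

*(ii) Assume (B.4). If (B.5) holds, the sharp formula holds on $\mathcal Y_2$ for every bandwidth satisfying (B.3). If $K\ge0$ and (B.5) fails, the sharp formula fails on $\mathcal Y_2$ for some bandwidth satisfying (B.3).*

*(iii) Under (B.3), (B.4) and (B.6), the sharp formula holds on $\mathcal Y_3$ if and only if (B.7) holds.*

**Remark 3.2.** Left tails are obtained by applying the theorem to $-K$. If $K\ge0$, only part (i) applies to $-K$; see Section 3.4 for smaller levels.

*Proof.* By (B.2), the law $\pi_n$ of $(x-X_1)/h$ satisfies

$$\pi_n\le C_0\varepsilon\mu\ \text{ on }\mathbb R^d,\qquad\pi_n\ge c_0\varepsilon\mu\ \text{ on }\{|z|\le r_0/h\}. \tag{5}$$

We shall use $1-\cos u\le u^2/2$, the reverse bound $1-\cos u\ge u^2/3$ for $|u|\le1$, and

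$$1-\cos(u+u')\le2(1-\cos u)+2(1-\cos u'). \tag{6}$$

We also have

$$1-|v(s)|=\min_\theta\mathbb E_t[1-\cos(s\xi-\theta)],\qquad1-|v(s)|^2=\mathbb E_t[1-\cos s(\xi_1-\xi_2)]. \tag{7}$$

For a bounded Borel set $B$ and large $n$, (5) and (7) give

$$n(1-|v(s)|)\ge\frac{c_0N}{Z(t)}\min_\theta\int_B(1-\cos(sK-\theta))e^{tK}d\mu. \tag{8}$$

We denote the last minimum at $t=0$ by

$$D_B(s)=\mu(B)-\Big|\int_Be^{isK}d\mu\Big|.$$

It is continuous in $s$ and increases with $B$.

To prove a uniform estimate, it suffices to take an arbitrary sequence of saddle points, along an arbitrary subsequence of $n$, and prove the estimate along a further subsequence. We may therefore assume that we are in one of three regimes:

- **(a)** $t$ stays in a compact interval $[0,t_1]\subset[0,a)$;
- **(b)** (B.4) holds, $t\to\infty$, and $Z=Z(t)$ is bounded;
- **(c)** (B.4) holds, $t\to\infty$, and $Z\to\infty$.

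**Regime (a).** By (B.1), $\int|K|^ke^{tK}d\mu$ is bounded on $[0,t_1]$ for each $k\ge1$. Then (5) gives $Z=1+O(\varepsilon)$, $\mathbb E_t|\xi|^k=O(\varepsilon)$ and $\mathbb E_t\xi^2\ge c\varepsilon$. So $\sigma^2\asymp N$, and (A.1) holds with $R=\sigma^2$.

Choose $p>1$ so large that $-t_1/(p-1)$ is in the neighbourhood in (B.1). For any function $0\le g\le2$, Hölder's inequality gives

$$\Big(\int_Bg\,d\mu\Big)^p\le\int_Bge^{tK}d\mu\ \Big(2\int_Be^{-tK/(p-1)}d\mu\Big)^{p-1}.$$

The last factor is bounded on $[0,t_1]$. Hence, by (8),

$$|v(s)|^n\le\exp(-c_BND_B(s)^p). \tag{9}$$

Suppose that $K$ is non-lattice, and let $s>0$. If $D_B(s)=0$ for every ball $B$, then $e^{isK}$ is a.e. constant. Since $K$ is integrable and $\mu$ is infinite, each set $\{|K|<\delta\}$ has positive measure, so the constant is $1$. This would make $K$ lattice. By compactness, there is therefore a single ball for which $D_B$ is bounded away from zero on $[\alpha,At_1]$. The integral in (A.2) equals

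$$\sigma\int_{\alpha\le|s|\le At}|v(s)|^nds, \tag{10}$$

and by (9) it is $O(\sqrt Ne^{-cN})$. Theorem 2.1 gives the sufficiency in (i).

**Regime (b).** By (5), under (B.4),

$$Z\ge c\,\varepsilon e^{tM/2}. \tag{11}$$

Hence $t=O(\log(1/h))$. The event $\Omega=\{|x-X_1|>h^{1/2}\}$ has probability tending to one, and on it $|\xi|\le Ch^{\kappa/2}$, so that $t|\xi|\to0$. Thus $Z\ge c$ and $\mathbb P_t(\Omega)\ge c$. By (6) and (7),

$$\mathbb P_t(\Omega)\,\mathbb E_t[1-\cos s\xi]\le2(1-|v(s)|^2)+2\,\mathbb E_t[1-\cos s\xi;\Omega].$$

The last expectation is at most $Cs^2h^{\kappa/2}\mathbb E|\xi|\le C\varepsilon s^2h^{\kappa/2}$. The contribution of $\{|z|>r_0/h\}$ to $G_t(s)$ is at most $Cs^2h^{\kappa}$. Using (5), we find for all real $s$ that

$$1-|v(s)|^2\ge c\,\varepsilon\big(G_t(s)-Cs^2h^{\kappa/2}\big). \tag{12}$$

Divide by $s^2$ and let $s\to0$. Since $\Sigma_t\ge\Sigma_0>0$, we get $\sigma^2\ge cN\Sigma_t^2$. Conversely, $\sigma^2\le n\mathbb E_t\xi^2\le CN\Sigma_t^2$. As $\xi$ is bounded, (A.1) holds with

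$$R=\sigma^2\asymp N\Sigma_t^2 .$$

Now $\sigma$ can be a power of $n$ while $N$ grows arbitrarily slowly. A bound $|v|^n\le e^{-cN}$ is then too weak to control (10), and we must estimate the measure of the set where $G_t$ is small. The following lemma is the main step. The use of differences of level sets goes back to Halász [6]; here it is combined with a comparison between two values of $t$.

**Lemma 3.1.** *Assume (B.1), (B.4) and (B.5). For all $\alpha,A>0$ there are $\omega,C>0$ such that, for every $t>0$,*

$$G_t(s)\ge\omega\quad(\alpha\le|s|\le At),\qquad\qquad\int_{-At}^{At}e^{-G_t(s)}ds\le\frac C{\Sigma_t}.$$

*Proof.* The function $G_t(s)$ is even in $s$ and increases with $t$. For $|s|\le At$ we thus have $G_t(s)\ge G_{|s|/A}(s)$, which is bounded away from zero for large $|s|$ by (B.5). For the remaining $s$ we use $G_t\ge G_0$, the continuity of $G_0$ and Remark 3.1(i). This proves the first bound. Let $\omega_1\le1$ be a constant valid in it for $\alpha=1/M$ and $A=1$.

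For $H\ge1$ put $T_H=\{s:G_t(s)\le H\}$. By (6), $T_H-T_H\subset T_{4H}$. If $J$ is an interval of length $l$, translation by a point of $T_H\cap J$ therefore gives, for Lebesgue measure,

$$|T_H\cap J|\le|T_{4H}\cap[-l,l]|. \tag{13}$$

Fix $H$ and set

$$\ell=\frac t{1+\log(32H/\omega_1)},\qquad q=\int_{0<K\le1/\ell}K^2d\mu,\qquad\ell'=\min\Big(\ell,\sqrt{\frac{\omega_1}{5q}}\Big),$$

with $\ell'=\ell$ if $q=0$. On $\{K>1/\ell\}$ we have $e^{\ell K}\le e^{tK}\omega_1/(32H)$. Splitting the integrals at $K=1/\ell$, we obtain for $|s|\le\ell$

$$G_t(s)\ge\frac{s^2q}3,\qquad G_\ell(s)\le2s^2q+\frac{\omega_1}{32H}G_t(s). \tag{14}$$

Let $s\in T_{16H}\cap[-\ell',\ell']$. The second inequality gives $G_\ell(s)\le\frac25\omega_1+\frac12\omega_1<\omega_1$. By the choice of $\omega_1$, this forces $|s|<1/M$. But then $G_t(s)\ge s^2\Sigma_t^2/3$. Consequently

$$|T_{16H}\cap[-\ell',\ell']|\le C\sqrt H/\Sigma_t .$$

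By the first inequality in (14), the set $T_{4H}\cap[-\ell,\ell]$ lies in $\{|s|\le\sqrt{60H/\omega_1}\,\ell'\}$. It is covered by $C\sqrt H$ intervals of length $\ell'$, so by (13) its measure is at most $CH/\Sigma_t$.

Finally, $[-At,At]$ is covered by $C(1+\log H)$ intervals of length $\ell$. A second use of (13) gives

$$|T_H\cap[-At,At]|\le CH^2/\Sigma_t,$$

with $C$ independent of $H$ and $t$. Multiplying by $e^{1-H}$ and summing over the integers $H\ge1$ completes the proof. $\square$

Assume (B.5). For $\alpha\le|s|\le At$, the term $s^2h^{\kappa/2}$ in (12) tends to zero uniformly, while $G_t(s)\ge\omega$. For large $n$ we therefore have

$$|v(s)|^n\le e^{-cNG_t(s)}\le e^{-(cN-1)\omega}e^{-G_t(s)} .$$

By Lemma 3.1, the quantity (10) is $O(\sqrt Ne^{-c\omega N})$. So (A.2) holds.

**Regime (c).** Put $\zeta=M-\xi\ge0$, and fix $0<r<M$. By (5),

$$\mathbb E[e^{t\xi};\zeta\ge r]\le1+C\varepsilon te^{t(M-r)},\qquad Z\ge c_r\varepsilon e^{t(M-r/2)}.$$

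Hence

$$\mathbb P_t(\zeta\ge r)\le Z^{-1}+C_rte^{-tr/2}\longrightarrow0. \tag{15}$$

In particular $h^dy=\mathbb E_t\xi\to M$, so this regime does not occur on $\mathcal Y_2$. This completes the sufficiency in (ii).

Assume now (B.6) and (B.7). By (B.6), $V(r')\le C(r'/r)^CV(r)$ for $0<r\le r'\le M/2$. Iterating (B.7), we may take $\Theta>2$ such that $V(\Theta r)\ge2V(2r)$ for small $r$. The sets

$$B_r=\{0\le M-K\le r\},\qquad B_r'=\{2r<M-K\le\Theta r\}$$

then both have $\mu$-measure at least $V(r)$. A value of $K$ on one and a value on the other differ by an amount between $r$ and $\Theta r$.

Take first $r=1/(\Theta s)$ with $s$ large. By (6), $1-\cos sK\ge1/(12\Theta^2)$ throughout at least one of the two sets. Hence $G_{\delta s}(s)\ge cs^{-C}e^{\delta sM/2}$. So (B.5) holds, and regimes (a) and (b) are covered.

In regime (c), let $W=\varepsilon e^{tM}V(1/t)$. By (5), $Z\ge cW$. Slicing at the points $j/t$ gives, for each $k\ge0$,

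$$\mathbb E[(t\zeta)^ke^{t\xi};\zeta\le M/2]\le C\varepsilon e^{tM}\sum_{j\ge1}j^ke^{-j}V\big(\min(j/t,M/2)\big)\le C_kW.$$

With $k=0$ and (15), this shows that $Z\asymp W$. By (11), $Z\ge Z^{1/4}\ge c\varepsilon^{1/4}e^{tM/8}$. Using (15) again, we get

$$\mathbb E_t(t\zeta)^k\le C_k(1+t^k/Z)\le C_k'\varepsilon^{-1/4}. \tag{16}$$

Next take $r=1/(\Theta At)$ with $A\ge1$. Under $\mathbb P_t$, the point $(x-X_1)/h$ falls in each of $B_r$ and $B_r'$ with probability at least $cV(r)/V(1/t)\ge c_A$. By (7),

$$1-|v(s)|^2\ge c_As^2/t^2,\qquad|s|\le At. \tag{17}$$

Letting $s\to0$ in (17), and using (16), we obtain $cn\le\lambda^2\le Cn\varepsilon^{-1/4}$. For $k\ge3$ it follows that

$$n\sigma^{-k}\mathbb E_t|\xi-\mathbb E_t\xi|^k\le Cn^{1-k/2}\varepsilon^{-1/4}\le C(n\varepsilon^{1/2})^{1-k/2}.$$

So (A.1) holds with $R=n\varepsilon^{1/2}$. For large $n$ we have $\varepsilon\ge1/n$, and hence

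$$\max(N,\sqrt n)\le R\le n,\qquad\lambda\le Cn,\qquad nR/\lambda^2\ge cn^{1/4}. \tag{18}$$

By (17) and (18), $|\chi(s)|\le e^{-cns^2/\lambda^2}\le e^{-cn^{1/4}}$ for $\alpha\sqrt R\le|s|\le A\lambda$. This gives (A.2) and the sufficiency in (iii).

**Necessity.** We first show that an accurate tail formula prevents $S$ from concentrating near a lattice under $\mathbb P_t$.

**Lemma 3.2.** *Assume (B.1)–(B.3), and either $t=t_1/2$ or regime (b). Let $m\ge0$ and $0<e_n\le1$. Suppose that $\mathbb P(S>b')=\mathcal A_m(b')(1+o(e_n))$ uniformly for $b'\in[b,b+\sigma]$. If $ct\le s_n\le Ct/e_n$, then*

$$\liminf n(1-|v(s_n)|)>0 .$$

*Proof.* For each $k\ge3$ we have $|L^{(k)}|\le C_kL''$. This holds on $[0,t_1]$ in the first case, and everywhere in the second because $\xi$ is bounded. Thus the saddle point $t'$ of $b'\in[b,b+\sigma]$ satisfies $t'=t+O(1/\sigma)$, and $L''(t')\sim\sigma^2$. Since $dL^*/db'=t'$,

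$$L^*(b')\le tb'-L(t)+C .$$

On this range, $d\lambda/dt'=O(\lambda)$ and $d\rho_k/dt'=O(1)$. The integral in (3) is of exact order $1/\lambda$, and its partial derivative in $\lambda$ is $O(\lambda^{-2})$. Its logarithmic derivative in $t'$ is therefore bounded. As $dt'/db'=O(\sigma^{-2})$, we conclude that

$$-\frac d{db'}\log\mathcal A_m(b')=t'+O(\sigma^{-2})\ge\frac t2,\qquad e^{tb'-L(t)}\mathcal A_m(b')\ge\frac c{t\sigma}.$$

Let $\Delta=\pi/s_n$, so that $ce_n\le t\Delta\le C$. If $[b',b'+\Delta]\subset[b,b+\sigma]$, then

$$\mathbb P_t(b'<S\le b'+\Delta)\ge e^{tb'-L(t)}\mathcal A_m(b')\big(1-e^{-t\Delta/2}-o(e_n)\big)\ge c\Delta/\sigma .$$

For any $\theta$, the interval $[b,b+\sigma]$ contains at least $\sigma/(2\Delta)-2$ disjoint intervals of length $\Delta$ on which $\cos(s_nu-\theta)\le0$. Since $\sigma/\Delta\to\infty$,

$$n(1-|v(s_n)|)\ge1-|v(s_n)|^n=\min_\theta\mathbb E_t[1-\cos(s_nS-\theta)]\ge c.\qquad\square$$

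For (i), suppose $K\in\delta\mathbb Z$ a.e. Then $v(2\pi/\delta)=1$. Lemma 3.2 with $t=t_1/2$, $m=0$ and $e_n=1$ shows that the sharp formula fails on $\mathcal Y_1$.

For (ii), suppose that $K\ge0$ and that (B.5) fails. There are $\delta>0$ and $s_k\to\infty$ such that $G_{t_k}(s_k)\to0$, where $t_k=\delta s_k$. Choose $N_k\to\infty$ with $N_kG_{t_k}(s_k)\to0$. Then choose increasing integers $n_k$ with $e^{2Mt_k}N_k/n_k\to0$. Define the bandwidth by

$$h_n^{d+\beta}=N_k/n_k\quad\text{for }n_k\le n<n_{k+1}.$$

It satisfies (B.3). Along $n=n_k$ we have $Z(t_k)\to1$, so we are in regime (b). Also $\mathbb E_{t'}\xi\le C\varepsilon e^{2Mt_k}\to0$ for $0\le t'\le2t_k$, so the levels used in Lemma 3.2 belong to $\mathcal Y_2$. But (5) and (7) give $n(1-|v(s_k)|)\le CN_kG_{t_k}(s_k)\to0$. By Lemma 3.2 with $m=0$ and $e_n=1$, the sharp formula fails on $\mathcal Y_2$.

For (iii), suppose that (B.7) fails. There are $r_k>0$ such that $kr_k\to0$ and $V(kr_k)\sim V(r_k/k)$. Fix a large $n$ and put $F(r)=\mathbb P(\zeta\le r)$. By (5) and (B.6), $F(kr_k)\sim F(r_k/k)$ and $F(2r)\le CF(r)$ for all $r>0$.

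Consider $b=nM-r_k$ as $k\to\infty$. For $k>n$ we have $\mathbb P(S>b)\ge F(r_k/k)^n$. Since $L^*=\sup_u(ub-L(u))$, the choice $u=\theta/r_k$, with $\theta>0$, gives

$$e^{-L^*}\le e^\theta\big(\mathbb Ee^{-\theta\zeta/r_k}\big)^n\le e^\theta F(kr_k)^n\Big(1+\sum_{j\ge0}C^{j+1}e^{-\theta k2^j}\Big)^n .$$

Let $k\to\infty$ and then $\theta\to0$. As $\mathcal A_0\le e^{-L^*}/2$, we get $\liminf_k\mathbb P(S>b)/\mathcal A_0\ge2$. This holds for every large $n$, so the sharp formula fails on $\mathcal Y_3$. $\square$

### 3.3 The case of a fixed level

For smooth $f$, the exponent $L^*$ can be expanded in powers of $h$. Let $\beta=0$, $I(t)=\int(e^{tK}-1)dz$, $\tau\in(0,a)$ and $y=f(x)I'(\tau)$. For an integer $r\ge1$, consider the following assumption.

**(B.8)** $f(x)>0$, and $f$ is $C^r$ with bounded derivatives of orders $0,\dots,r$. Moreover $\int|z|^r|K|(1+e^{\tau'K})dz<\infty$ for some $\tau'\in(\tau,a)$.

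Let $f_r$ be the Taylor polynomial of $f$ of degree $r$ at $x$. The function

$$\Lambda(t,h)=h^{-d}\log\Big(1+h^d\int(e^{tK(z)}-1)f_r(x-hz)\,dz\Big)$$

extends analytically near $(\tau,0)$, with $\Lambda(t,0)=f(x)I(t)$. Since $I''(\tau)>0$, the implicit function theorem shows that the maximum of $ty-\Lambda(t,h)$ over $t$ near $\tau$ is a convergent series $\sum_j\Gamma_jh^j$.

**Corollary 3.1.** *Let $K$ be non-lattice, and assume (B.1) and (B.8). If $nh^d\to\infty$ and $nh^{d+r}=O(1)$, then*

$$\mathbb P(\hat f_n(x)>y)\sim\frac{\exp\big(-nh^d\sum_{j=0}^r\Gamma_jh^j\big)}{\tau\sqrt{2\pi nh^df(x)I''(\tau)}} .$$

*Proof.* Taylor's formula and dominated convergence give $L(t)/N=\Lambda(t,h)+o(h^r)$, uniformly in a complex neighbourhood of $\tau$. Hence the saddle point of $y$ tends to $\tau$, and $\sigma^2/N\to f(x)I''(\tau)$. Taking maxima gives $L^*=N\sum_{j\le r}\Gamma_jh^j+o(Nh^r)$, where the remainder is $o(1)$. Now apply Theorem 3.1(i) with $t_1=\tau'$. $\square$

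**Remark 3.3.** For $d=r=1$,

$$\Gamma_0=\tau y-f(x)I(\tau),\qquad\Gamma_1=\tfrac12f(x)^2I(\tau)^2+f'(x)\int z(e^{\tau K}-1)dz .$$

Applied to $K$ and to $-K$, this gives the two formulas of [9, Theorem 3.1]. The proof there also uses that $K$ is non-lattice and that $nh\to\infty$. The choice $d=1$, $r=4$ covers $h\asymp n^{-1/5}$.

### 3.4 The case of levels close to zero

**Theorem 3.2.** *Assume (B.2) and (B.3) with $\beta=0$, and let $f$ be continuous at $x$. Let $K\ge0$ be bounded and compactly supported, with $\mu\{0<K\le r\}\sim c_1r^\gamma$ as $r\to0$ for some $c_1,\gamma>0$. For $0<y_n\le\mathbb E\hat f_n(x)$, put $w_n=N(Ny_n)^\gamma$.*

*(i) If $w_n\to\infty$, then $\mathbb P(\hat f_n(x)<y_n)\sim\mathcal A_0$, where $\mathcal A_0$ is computed for the kernel $-K$ at the level $-y_n$.*

*(ii) If $w_n$ is bounded, then*

$$\mathbb P(\hat f_n(x)<y_n)\sim\mathbb P(\xi=0)^n\sum_{j\ge0}\frac{\big(c_1f(x)\Gamma(\gamma+1)w_n\big)^j}{j!\,\Gamma(j\gamma+1)} .$$

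*Proof.* (i) Here $\mathbb P_t$ has density proportional to $e^{-tS}$. The kernel is non-lattice, so Theorem 3.1(i) covers bounded $t$. Let $t\to\infty$. Since $\mathbb P(\xi=0)\to1$, we have $\mathbb Ee^{-t\xi}\to1$. By (5), $\mathbb E_t\xi^k\asymp\varepsilon t^{-k-\gamma}$ for $k\ge1$. In particular $y_n\asymp t^{-1-\gamma}$, so $R=Nt^{-\gamma}\asymp w_n^{1/(1+\gamma)}\to\infty$. For $|s|\le At$, (7) gives

$$1-|v(s)|^2\ge\mathbb P_t(\xi=0)\,\frac{s^2}3\,\mathbb E_t[\xi^2;\xi\le1/(At)]\ge c_A\varepsilon t^{-\gamma-2}s^2 .$$

Thus $\lambda^2\asymp R$ and (A.1) holds. Also $|\chi(s)|\le e^{-c_As^2}$ for $|s|\le A\lambda$, which gives (A.2).

(ii) Now $b_n=Ny_n\to0$. Uniformly for $0<r\le b_n$,

$$F_n(r):=\mathbb P(0<\xi\le r)=(1+o(1))\,\varepsilon f(x)c_1r^\gamma .$$

Decomposing according to the number of nonzero terms,

$$\mathbb P(S<b_n)=\sum_{j=0}^n\binom nj\mathbb P(\xi=0)^{n-j}F_n^{*j}(b_n-).$$

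Convolution preserves inequalities between distribution functions on $[0,b_n]$, and the $j$th convolution power of $r^\gamma$ is $\Gamma(\gamma+1)^jr^{j\gamma}/\Gamma(j\gamma+1)$. Moreover $\binom nj\le n^j/j!$, with asymptotic equality for fixed $j$. The result follows by dominated convergence in $j$. $\square$

For the Epanechnikov, biweight and triangular kernels, Theorems 3.1 and 3.2 thus give an equivalent of the tail probability at all levels in $(0,Mh^{-d})$.

## 4 Expansions of every order

We keep the notations of Section 3. We say that the *full expansion* holds on $\mathcal Y$ if, for every $m\ge0$,

$$\sup_{y\in\mathcal Y}\Big|\frac{\mathbb P(\hat f_n(x)>y)}{\mathcal A_m}-1\Big|=O(N^{-(m+1)/2}).$$

We use one assumption for each range.

**(C.1)** For every $\delta>0$ there is a ball $B$ such that $\liminf_{s\to\infty}s^\delta D_B(s)>0$.

**(C.2)** The image of $\mu$ under $K$ has a nonzero absolutely continuous part on $(0,\infty)$.

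**(C.3)** For small $r$, $V(r)=\int_0^rg(u)\,du$, where $g(u)\asymp u^{\gamma-1}$ for some $\gamma>0$.

**Remark 4.1.** Assumption (C.1) is a weakened Cramér condition. For a fixed law, Bobkov [3] proved an equivalence between polynomial bounds of this type and the accuracy of Edgeworth approximations. Part (i) below is an analogue for tail probabilities.

Assumption (C.3) holds, with $\gamma=(d+\beta)/p$, if $K(z)=k(|z|)$ where $k$ is nonincreasing and is $C^1$ on some interval $(0,u_0)$ with $-k'(u)\asymp u^{p-1}$, $p>0$. For $\beta=0$, part (iii) below therefore applies to the Gaussian, Laplace, Cauchy, Epanechnikov, biweight and triangular kernels.

**Theorem 4.1.** *Assume (B.1) and (B.2).*

*(i) If (C.1) holds, the full expansion holds on $\mathcal Y_1$ for every bandwidth satisfying (B.3). If (C.1) fails and $f$ has compact support, it fails on $\mathcal Y_1$ for some such bandwidth.*

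*(ii) Under (B.3), (B.4) and (C.2), the full expansion holds on $\mathcal Y_2$.*

*(iii) Under (B.3), (B.4) and (C.3), the full expansion holds on $\mathcal Y_3$.*

*Proof.* In each regime we have verified (A.1) with some $R\ge cN$. In regime (c) this used (B.6) and (B.7), which follow from (C.3). For the direct statements it remains to check (A.3).

(i) Given $\alpha,A>0$, use (C.1) with $\delta=1/(2Ap)$, where $p$ is as in (9). The corresponding $D_B$ has no positive zero, because every integer multiple of a zero is a zero. So $D_B(s)\ge cs^{-\delta}$ for all $s\ge\alpha$. In regime (a), (9) gives $|v(s)|^n\le e^{-c\sqrt N}$ for $\alpha\le|s|\le R^A$. Since $\lambda=O(\sqrt R)$, (A.3) holds.

Conversely, let (C.1) fail for some $\delta$, and let $f$ vanish outside the ball of radius $r_1$ about $x$. Let $B(k)$ be the ball of radius $r_1k$ about $0$. Choose $s_k\to\infty$ with $D_{B(k)}(s_k)\le s_k^{-\delta}$, and such that $n_k=\lceil k^{d+\beta}s_k^{\delta/4}\rceil$ is increasing. Set $h_n=1/k$ for $n_k\le n<n_{k+1}$. Then (B.3) holds, and $N\sim s_k^{\delta/4}$ along $n_k$.

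Take $t=t_1/2$. For $0\le g\le2$, splitting at $K=1$ and using the Cauchy–Schwarz inequality gives

$$\int_{B(k)}ge^{tK}d\mu\le e^t\int_{B(k)}g\,d\mu+\Big(2\int_{B(k)}g\,d\mu\Big)^{1/2}\Big(\int_{K>1}e^{t_1K}d\mu\Big)^{1/2}.$$

For $n=n_k$, the law $\pi_n$ is carried by $B(k)$. So (5) and (7) yield $n(1-|v(s_k)|)\le CNs_k^{-\delta/2}\to0$. If the full expansion held, this would contradict Lemma 3.2 with $e_n=1/s_k$ and $m+1>8/\delta$.

(ii) Choose $u_1\in(0,M)$ so that the absolutely continuous part charges $[u_1,M]$. The set $B=\{K\ge u_1\}$ is bounded by (B.4). The Riemann–Lebesgue lemma gives $\liminf_{s\to\infty}D_B(s)>0$. Hence (C.1) holds, which covers regime (a), and as above $D_B(s)\ge c$ for $|s|\ge\alpha$. In regime (b), (8) gives

$$|v(s)|^n\le\exp(-cNe^{tu_1}),\qquad|s|\ge\alpha .$$

Since $cNe^{tM/2}\le R\le CNe^{tM}$, the right side is at most $\exp(-cR^{u_1/M})$, and $\lambda=t\sqrt R=O(R)$. So (A.3) holds.

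(iii) Assumption (C.3) implies (C.2), so only regime (c) remains. There $Z\asymp\varepsilon e^{tM}t^{-\gamma}$. By (5), the law of $t\zeta$ under $\mathbb P_t$ dominates a fixed positive multiple of Lebesgue measure on $[1,2]$. By (7),

$$1-|v(s)|\ge c\min(1,s^2/t^2)\quad\text{for all }s .$$

With (18), this gives $|\chi(s)|\le e^{-cn^{1/4}}$ for all $|s|\ge\alpha\sqrt R$, and $\lambda=O(R^2)$. So (A.3) holds. $\square$

**Remark 4.2.** Since $\tilde Q_1(0)=0$, the term $j=1$ of the integral in (3) is $O(N^{-1/2}\lambda^{-2})$. If $t\ge t_0>0$, then $\lambda^2\ge cN$ in all three regimes. Under the assumptions of Theorem 4.1(iii), the case $m=1$ therefore gives

$$\mathbb P(\hat f_n(x)>y)=\frac{e^{-L^*}}{t\sigma\sqrt{2\pi}}\Big(1+O\Big(\frac1N\Big)\Big),$$

uniformly over all levels $y<Mh^{-d}$ whose saddle point is at least $t_0$.

## References

[1] R. Arratia, F. Kochman and S. Zabell (2016) Large deviation asymptotics for a random variable with Lévy measure supported by [0,1]. arXiv:1606.03524.

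[2] R. Bahadur and R. Rao (1960) On deviations of the sample mean. *Ann. Math. Statist.*, **31**, 1015–1027.

[3] S.G. Bobkov (2017) Central limit theorem and Diophantine approximations. arXiv:1706.09643.

[4] N.R. Chaganty and J. Sethuraman (1993) Strong large deviation and local limit theorems. *Ann. Probab.*, **21**, 1671–1690.

[5] S.W. Graham and J.D. Vaaler (1981) A class of extremal functions for the Fourier transform. *Trans. Amer. Math. Soc.*, **265**, 283–302.

[6] G. Halász (1977) Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.*, **8**, 197–211.

[7] P. Hall (1992) *The bootstrap and Edgeworth expansion*. Springer, New York.

[8] J.L. Jensen (1988) Uniform saddlepoint approximations. *Adv. Appl. Probab.*, **20**, 622–634.

[9] C. Joutard (2006) Sharp large deviations in nonparametric estimation. *J. Nonparametr. Stat.*, **18**, 293–306.

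[10] C. Joutard (2013) Strong large deviations for arbitrary sequences of random variables. *Ann. Inst. Statist. Math.*, **65**, 49–67.

[11] C. Joutard (2013) A strong large deviation theorem. *Math. Methods Statist.*, **22**, 155–164.

[12] M.A. Lifshits (1997) On the lower tail probabilities of some random series. *Ann. Probab.*, **25**, 424–442.

[13] D. Louani (1998) Large deviations limit theorems for the kernel density estimator. *Scand. J. Statist.*, **25**, 243–253.

[14] Z. Niu, J. Ray Choudhury and E. Katsevich (2024) The saddlepoint approximation for averages of conditionally independent random variables. arXiv:2407.08915.

[15] V.V. Petrov (1975) *Sums of independent random variables*. Springer, Berlin.

[16] C. Stone (1965) A local limit theorem for nonlattice multi-dimensional distribution functions. *Ann. Math. Statist.*, **36**, 546–551.
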